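# When sparse and shared features identify the factors of variation: a sharp criterion at unbounded width

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results based on sparse tasks usually assume that the number of latent factors is known. Fumero et al. proposed to remove this assumption by adding the entropy of feature usage to an $\ell_1$ penalty on the task heads. We determine when this regularizer identifies the factors among representations of arbitrary width, allowing arbitrary dependence between the factors that tasks use. Give each group of factors a price equal to an offset plus the surprisal of its joint usage. Up to an explicit logarithmic margin, the true factors are the unique global minimizer if and only if the offset is positive and every group costs more than the Euclidean norm of its members' prices. For random tasks using $k$ of $d$ factors, with $k$ fixed and $d\to\infty$, the thresholds are sharp. The entropy term must lie between $\sqrt2-1$ and $1$ times the sparsity term, and $d^{\sqrt k+o(1)}$ tasks are necessary and sufficient for some weights to succeed. We also give a regularizer without a trade-off parameter that succeeds essentially whenever any choice of weights does.

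## 1 Introduction

A learner that must recover the factors of variation behind its data is rarely told how many there are. Without supervision or inductive biases, the factors cannot be identified at all [3]. They can be identified from many supervised tasks that each use a few of them, if the representation has the right dimension [2]. With spare dimensions, sparsity favors the wrong answer, since the sparsest model gives every task a private feature [6, 7].

Fumero et al. [1] addressed this by also penalizing the entropy of feature usage, with weight $\beta$. In their synthetic experiment the disentanglement score rises from 71.9 to 98.8 and then falls to 30.5 as $\beta$ grows. Their identifiability argument concerns abstract constraints on supports. It does not say whether the regularizer itself has the factors as its minimizer, for which weights, or from how many tasks.

In this work we answer these questions. We show that, up to a logarithmic margin, the regularizer can fail in only two ways:

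- *Merging*: a group of factors is used together often enough to pay for a feature of its own.
- *Collapse*: the model lowers its entropy by concentrating usage on a few redundant features.

If neither is profitable, no other model of any width matches the true one. Our contributions are the following.

- We prove matching conditions for exact global identifiability with an unknown number of factors (Theorem 2.1), and stability under label noise (Corollary 2.2).
- We remove the need to balance the two penalties, by multiplying them instead of adding them (Theorem 2.3).
- We compute the phase diagram for random tasks, with sharp thresholds in the penalty ratio, the number of tasks and the number of factors per task (Theorems 4.1 and 4.2).

## 2 Method

We regard factors and features as functions of the observation $\mathbf x$, with the inner product and norm of $L^2(p(\mathbf x))$. The factors $z_1,\dots,z_d$ have unit norm and coherence $\nu=\max_{i\ne j}|\langle z_i,z_j\rangle|$. Independent standardized factors have $\nu=0$.

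A task $t\sim\mathcal T$ has weights $w\in\mathbb R^d$, support $S=\{i:w_i\neq0\}$, and regression function or logit $f=\sum_iw_iz_i$. We omit the subscript $t$ and write $\mathbb E$ for the mean over $\mathcal T$, which may be uniform on a finite set of tasks. We assume $0<\mathbb E|w_i|<\infty$ for all $i$. Logarithms are natural.

### 2.1 Sparse and shared features

A *model* consists of any finite number of unit-norm features $g_1,\dots,g_M$ and a linear head $\phi\in\mathbb R^M$ for each task. It predicts $\hat f=\sum_m\phi_mg_m$. The features are otherwise arbitrary functions of $\mathbf x$. Define

$$L=\mathbb E\|\phi\|_1\in(0,\infty),\qquad q_m=\frac{\mathbb E|\phi_m|}{L},\qquad H=-\sum_mq_m\log q_m .$$

We discard features with usage $q_m=0$, and identify models that differ by signs and permutations. Up to normalizing constants, the regularizer of [1] is

$$\mathrm{Reg}=\alpha L+\beta H,\qquad \alpha,\beta>0 .$$

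The *true model* has $g_i=z_i$ and $\phi=w$. We denote its values by $L^*,H^*,\mathrm{Reg}^*$ and its usages by $p_i$.

### 2.2 Training objective

A model is *exact* if $\hat f=f$ for almost every task. These are the models that minimize the population squared loss or cross-entropy. We study the problem

$$\text{minimize }\mathrm{Reg}\text{ over all exact models, of all widths.}\tag{1}$$

Thus the penalty is minimized over heads and features jointly. To measure approximate recovery we use

$$\mathrm{dist}=\min\Big\{\sum_{i\in I}p_i\|g_{m(i)}\mp z_i\|+\sum_{i\notin I}p_i+\sum_{m\notin m(I)}q_m\Big\},$$

where the minimum is over sets $I\subseteq[d]$, injections $m(\cdot)$ and signs. The three terms count distorted factors, missing factors and superfluous features.

### 2.3 Theoretical analysis

For a nonempty group $A\subseteq[d]$ and an offset $\gamma$, define the *joint usage* and the *price*

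$$p_A=\frac{\mathbb E\min_{i\in A}|w_i|}{L^*},\qquad c_A=\gamma+\log\frac1{p_A}\in(-\infty,\infty].$$

Write $c_i=c_{\{i\}}$ and $\|c\|_A=(\sum_{i\in A}c_i^2)^{1/2}$. The *margin* of the task distribution is

$$\Gamma(\gamma)=\min_{|A|\ge2}\frac{c_A-\|c\|_A}{|A|}.$$

Let $R\ge100$ be any number satisfying the following conditions, and put $\Delta=100\log R$.

- **(R1)** $|S|\le R$ for every task, and $c_i\le R-2$ for every $i$.
- **(R2)** $\mathbb E\big[\|w\|_1\mathbf 1\{A\subseteq S\}\big]\le R\,\mathbb E\min_{i\in A}|w_i|$ for all nonempty $A$.
- **(R3)** $\mathbb E|\sum_iw_iu_i|\ge R^{-1}\sum_i|u_i|\,\mathbb E|w_i|$ for all $u\in\mathbb R^d$.
- **(R4)** $\nu\le R^{-20}$.

Condition (R2) limits the spread of the nonzero weights, and (R3) quantifies task diversity. When $\nu=0$, such an $R$ exists as soon as the task weights span $\mathbb R^d$. For the sparse random tasks of Section 4.1, prices are of order $\log d$ while $\Delta=O(\log\log d)$.

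**Theorem 2.1.** *Let $\gamma=\alpha L^*/\beta-H^*$.*

*(a) If $\min\{\gamma,\Gamma(\gamma)\}\ge\Delta$, the true model is the unique solution of (1).*

*(b) If $\min\{\gamma,\Gamma(\gamma)\}\le-\Delta$, an exact model with at most $d+2$ features has $\mathrm{Reg}<\mathrm{Reg}^*$.*

Noisy labels and a few offending tasks do only proportional damage. Let $\mu(E)=\mathbb E[\|w\|_1\mathbf 1_E]/L^*$. Let $V$ be the set of tasks whose support contains a group $A$ with $|A|\ge2$ and $c_A<\|c\|_A+|A|\Delta$.

**Corollary 2.2.** *Let $L^*=1$ and $\gamma=\alpha/\beta-H^*\ge\Delta$. Suppose the labels have conditional mean $f$ and finite noise variance. If a model's population squared loss plus $\mathrm{Reg}$ is at most that of the true model, then*

$$\mathrm{dist}\le2R^{11}\beta+2R^6\mu(V).$$

The admissible ratios $\alpha/\beta$ depend on $L^*$ and $H^*$, which are unknown. The next result removes this dependence.

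**Theorem 2.3.** *Define the prices and $R$ with $\gamma=1$.*

*(a) If $\Gamma(1)\ge\Delta$ and $\min_ic_i\ge\Delta$, the true model is the unique exact minimizer of $L(1+H)$.*

*(b) If $\Gamma(1)\le-2\Delta$, there are no $\alpha,\beta>0$ for which the true model solves (1).*

**Remarks.** The conclusion of Theorem 2.1(a) is exact: the minimizer uses $d$ features, each equal to a factor up to sign. The Euclidean norm appears because a unit feature built from the factors in $A$ can replace features of total price $\|c\|_A$, while its own price is about $c_A$.

The criterion tolerates strong dependence. If all factors have usage $p$, Theorem 2.3 asks roughly for $p_A<p^{\sqrt{|A|}}$, whereas independence gives about $p^{|A|}$. Condition (R4) also allows linearly dependent factors, so the results cover incoherent overcomplete dictionaries of unknown size.

**Relation to [1] and [2].** Lachapelle et al. [2] allow strongly correlated factors, but use the true dimension, infinitely many tasks and a constraint at the true sparsity level. Proposition 2.1 of [1] allows nonlinear heads and is non-constructive. Its hypothesis on supports holds when every factor is the intersection of two supports. Section 4.1 shows that this hypothesis does not suffice for the regularizer.

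## 3 Related work

**Disentanglement from multiple tasks.** Recent work treats nonlinear tasks by penalizing dependence on latent coordinates [4, 5]. Park et al. [4] prove identifiability at the true dimension. They observe that spare coordinates encode derived factors, and counter this in practice with a mutual information penalty. We know of no earlier analysis of the global minimizers of the sparsity and entropy regularizer.

**Dictionary learning.** Problem (1) is dictionary learning with tasks as signals. For the $\ell_1$ objective at the true size, local identifiability is studied in [8, 9, 10]. Volume penalties give global identifiability when the number of atoms is given [11, 12]. Peng et al. [13] compare dictionaries of different sizes, under hard sparsity and a restricted isometry condition on the competitor. Our competitors are unrestricted. At unbounded width, $\ell_1$ alone assigns an atom to each signal [6, 7]. The idea that co-occurrence makes merging profitable appears in work on feature absorption [7, 14].

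**Techniques.** Reading an entropy penalty as a price per codeword comes from entropy-constrained quantization [15]. Description length has also been used to select dictionary sizes [16]. Our proof adapts the dual certificate of sparse recovery [17]. The additional step is to bound the probability that a feature violates the certificate by a small multiple of its usage. Usages sum to one, so the union bound does not depend on the width.

## 4 Synthetic task distributions

In this section $\nu=0$ and $d\to\infty$. Nonzero weights are drawn independently from a fixed symmetric law with compact support in $\mathbb R\setminus\{0\}$. We fix the ratio $\lambda$ of the two penalties at the true model, and define the entanglement of a model:

$$\lambda=\frac{\beta H^*}{\alpha L^*},\qquad\qquad \mathrm{Ent}=\sum_mq_m\min_{i,\pm}\|g_m\mp z_i\|.$$

Below, $\eta$ and $\eta'$ are positive constants independent of $d$.

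### 4.1 Few factors per task

Fix $k\ge2$ and $\tau\in(1,\infty]$. Draw $T=\lceil d^\tau\rceil$ independent tasks with uniformly random supports of size $k$, and let $\mathcal T$ be uniform on them. For $\tau=\infty$, use the task law itself.

**Theorem 4.1.** *Let*

$$\lambda_c=\max\Big\{\sqrt2-1,\ \frac{\sqrt k-1}{\tau-1}\Big\}.$$

*With probability tending to one, the following hold.*

*(a) If $\lambda_c<\lambda<1$, the true model is the unique solution of (1).*

*(b) If $\lambda<\lambda_c$ or $\lambda>1$, some exact model has $\mathrm{Reg}\le(1-\eta)\mathrm{Reg}^*$. If $\lambda<\min\{\lambda_c,1\}$, every such model has $\mathrm{Ent}\ge\eta'$.*

*(c) If $\tau>\sqrt k$, the true model is the unique exact minimizer of $L(1+H)$. If $\tau<\sqrt k$, it solves (1) for no $\alpha,\beta>0$.*

For every $\tau>1$, each factor is with high probability the intersection of two supports (Appendix C). The regularizer nevertheless needs $d^{\sqrt k+o(1)}$ tasks. With fewer, memorizing tasks is cheaper than sharing factors.

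### 4.2 Many factors per task

Fix $\zeta\in(0,1)$ and let each factor belong to $S$ independently with probability $d^{\zeta-1}$, so that a task uses about $k=d^\zeta$ factors. Let $\mathcal T$ be this law. Now $\Delta$ is no longer small compared with the prices, and a separate argument is needed.

**Theorem 4.2.** *Let $\lambda_c=(\sqrt2-1)/(1-\zeta)$. If $\lambda_c<\lambda<1$, every exact model with $\mathrm{Reg}\le\mathrm{Reg}^*$ has $\mathrm{Ent}=o(1)$ and $e^H=d^{1+o(1)}$. Statement (b) of Theorem 4.1 holds with this value of $\lambda_c$.*

The recovery window therefore closes at $k=d^{\,2-\sqrt2}$.

## 5 Conclusions

Sparsity and feature sharing can identify both the factors and their number, with no restriction on width. Whether they do is decided by comparing the price of each group of factors with the Euclidean norm of its members' prices. For random tasks this gives three phases, in the same order as in the experiments of [1]: entanglement, recovery and collapse. The penalty $L(1+H)$ reaches the recovery phase without tuning.

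**Limitations and future work.** We assume linear heads, nearly uncorrelated factors and unlimited data per task. We study joint minimization, whereas the algorithm of [1] applies the penalty only in an inner loop, and we do not analyze optimization dynamics. Theorem 2.1 leaves a band of width $2\Delta$ undecided. Its constants are large, so the thresholds of Section 4 are not quantitative predictions for benchmarks with a handful of factors. Theorem 4.2 gives approximate recovery, and exact recovery throughout its window remains open.

## A Proof of identifiability

In all appendices we rescale weights and heads so that $L^*=1$, replacing $\alpha$ by $\alpha L^*$. Put $\rho=\gamma+H^*=\sum_ip_ic_i$. When $\gamma=\alpha/\beta-H^*$ we have $\rho=\alpha/\beta$, and expanding both sides gives

$$\frac L\beta(\mathrm{Reg}-\mathrm{Reg}^*)=\big[L(\gamma+H)-\rho\big]+\rho(L-1)^2.\tag{2}$$

It therefore suffices to bound the bracket from below.

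**Proposition A.1.** *Assume (R1)–(R4), $\gamma\ge1$ and $\min_ic_i\ge\Delta$. Every model, with $\varepsilon=\mathbb E\|\hat f-f\|$, satisfies*

$$L(\gamma+H)-\rho\ \ge\ R^{-5}\,\mathrm{dist}-2R^3\varepsilon-2R\mu(V).\tag{3}$$

*If $\varepsilon=\mu(V)=0$ and the left side is nonpositive, the model is the true model.*

If $\Gamma(\gamma)\ge\Delta$, then $V$ is empty. So Theorem 2.1(a) follows from the proposition and (2), and Theorem 2.3(a) is the case $\gamma=1$.

In Corollary 2.2, the excess squared loss is at least $\varepsilon^2$. Hence $\rho L+\gamma+H\le2\rho(1-x)$, where $x=\varepsilon^2/(2\beta\rho)$ must lie in $[0,1]$. The arithmetic–geometric mean inequality gives $L(\gamma+H)\le\rho(1-x)^2\le\rho-\varepsilon^2/(2\beta)$. The corollary follows from (3), since $2R^3\varepsilon-\varepsilon^2/(2\beta)\le2R^6\beta$.

We prove the proposition in three steps:

- We match features to factors and adjust the prices.
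- We build a dual certificate for each task and bound the probability that it fails.
- We show that tilting a matched feature away from its factor has a first-order cost.

Two consequences of (R4) are used throughout. The inverse of the Gram matrix $G_S$ of $(z_i)_{i\in S}$ has norm at most $2$ on $\ell_1$, $\ell_2$ and $\ell_\infty$. Also, for every vector $b$,

$$\Big\|\sum_jb_jz_j\Big\|^2\le\|b\|_2^2+\nu\|b\|_1^2.\tag{4}$$

**Matching features to factors.** Give feature $m$ the price $\kappa_m=\gamma+\log(1/q_m)\ge1$. The cost of a task is $C=\sum_m\kappa_m|\phi_m|$, so that $\mathbb EC=L(\gamma+H)$.

Let $a_{mj}=\langle g_m,z_j\rangle$. Call $m$ a *copy* of $i$ if $|a_{mi}|\ge3/4$. A feature copies at most one factor, because $\sqrt{2+2\nu}<3/2$. Let $Q_i$ be the total usage of the copies of $i$. With $\chi(u)=u-1-\log u\ge0$, each copy of $i$ satisfies

$$\kappa_m=c_i+1-\frac{Q_i}{p_i}+\sigma_m,\qquad \sigma_m=\frac{Q_i-q_m}{p_i}+\chi\Big(\frac{q_m}{p_i}\Big)\ge0.$$

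Call it a *representative* of $i$ if $\sigma_m<1/8$. Then $p_i/2<q_m<2p_i$, so every other copy $m'$ has $\sigma_{m'}>1/2$. Thus $i$ has at most one representative, denoted $m(i)$. Let $I$ be the set of factors that have one, and put $\bar p=\sum_{i\notin I}p_i$. Define adjusted prices

$$c_i'=\Big(c_i+1-\frac{Q_i}{p_i}+\frac1{16}\mathbf 1\{i\notin I\}\Big)^+ .$$

A representative of $i$ has $\kappa_m\ge c_i'$, and every other copy of $i$ has $\kappa_m\ge c_i'+1/16$. Since $\sum_iQ_i\le1$,

$$\sum_ip_ic_i'\ge\rho+\bar p/16.\tag{5}$$

After changing signs, write $g_{m(i)}=a_i(z_i+e_i)$ with $a_i\in[3/4,1]$ and $e_i\perp z_i$. Then $\|g_{m(i)}-z_i\|\le\|e_i\|\le1$ and $\|z_i+e_i\|\le4/3$. Set $e_i=0$ for $i\notin I$. Let $\bar e=\sum_ip_i\|e_i\|$, and let $\bar q$ be the total usage of non-representatives. Then $\mathrm{dist}\le\bar p+\bar e+\bar q$.

**A certificate for each task.** Let $v=\sum_{j\in S}b_jz_j$ solve $\langle v,z_j\rangle=\mathrm{sign}(w_j)c_j'$ for $j\in S$. We have $\|b\|_\infty\le2R$, and therefore

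$$|b_j|\le c_j'+2R^2\nu\le c_j+2\le R,\qquad \|v\|\le R^2,\qquad\langle v,f\rangle=\sum_ic_i'|w_i|.$$

Let $B_m=\{j:|a_{mj}|>R^{-3}\}$ and $n=|B_m|$. Applying (4) to the signs of $a_{mj}$ on $B_m$ gives $n^2R^{-6}\le n+\nu n^2$, so $n\le2R^6$.

Let $E_m$ be the set of tasks for which $A=S\cap B_m$ is nonempty, is not the singleton of a factor that $m$ copies, and satisfies $p_A\le q_mR^{-20|A|}$. Summing (R2) over subsets of $B_m$,

$$\mu(E_m)\le Rq_m\big((1+R^{-20})^{2R^6}-1\big)\le4R^{-13}q_m .$$

If $E_{m(i)}$ is nonempty, then $B_{m(i)}$ contains some $j\ne i$. This forces $\nu+\|e_i\|>R^{-3}$, so $q_{m(i)}\le4R^3p_i\|e_i\|$. Call a task *bad* if it lies in $V$ or in some $E_m$. We obtain

$$\mu(\text{bad})\le\mu(V)+4R^{-13}\bar q+16R^{-10}\bar e.\tag{6}$$

We claim that on every other task,

$$|\langle v,g_m\rangle|\le\kappa_m-\tfrac1{32}\quad\text{unless $m$ represents a factor in }S.\tag{7}$$

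The coordinates in $S\setminus B_m$ contribute at most $1/R$ to $|\langle v,g_m\rangle|$. There are four cases for $A=S\cap B_m$.

1. If $A$ is empty, (7) follows from $\kappa_m\ge1$.
2. If $A=\{i\}$ and $m$ copies $i$, then $m$ is not its representative. The total is at most $c_i'+2R^2\nu+1/R\le\kappa_m-1/32$.
3. If $A=\{j\}$ and $m$ does not copy $j$, the total is at most $\frac34(c_j+2)+1/R\le c_A-\Delta/4+2$.
4. If $|A|\ge2$, then (4) bounds the total by $\|c\|_A+3|A|$. The task is not in $V$, so this is at most $c_A-|A|(\Delta-3)$.

In the last two cases the task is not in $E_m$, so $c_A<\kappa_m+|A|\Delta/5$. Since $\Delta>400$, (7) follows.

**The cost of tilting a representative.** For each task, let $X$ be the sum of $|\phi_m|$ over the features that do not represent a factor in $S$. Put

$$\varepsilon_t=\|\hat f-f\|,\qquad W=\Big\|\sum_iw_ie_i\Big\|,\qquad Z=\mathbf 1\{t\notin V\}\,\|w\|_1\sum_{i,j\in S,\ i\ne j}|\langle e_i,z_j\rangle|.$$

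We claim that

$$C\ge\sum_ic_i'|w_i|+\frac X{64}+\frac W{R^3}-R^3Z-R^3\varepsilon_t-2R\|w\|_1\mathbf 1_{\rm bad}.\tag{8}$$

We always have $C\ge\|\phi\|_1\ge X/2+\|\phi\|_1/2$ and $\sum_ic_i'|w_i|+R^{-3}W\le2R\|w\|_1$. This proves (8) when the task is bad or $\|\phi\|_1>4R\|w\|_1$.

Otherwise, let $\psi_i=a_i\phi_{m(i)}$ for $i\in S\cap I$ and $\psi_i=0$ elsewhere. Then

$$Y:=\sum_{i,j\in S,\ i\ne j}|\psi_i|\,|\langle e_i,z_j\rangle|\le4RZ.$$

For $i\in S\cap I$, the orthogonality $e_i\perp z_i$ gives

$$|\phi_{m(i)}\langle v,g_{m(i)}\rangle|\le\kappa_{m(i)}|\phi_{m(i)}|+R|\psi_i|\sum_{j\in S\setminus\{i\}}|\langle e_i,z_j\rangle|.$$

Combining this with (7),

$$\sum_ic_i'|w_i|\le\langle v,\hat f\rangle+R^2\varepsilon_t\le C-\frac X{32}+RY+R^2\varepsilon_t.\tag{9}$$

The residual $r=f-\sum_i\psi_i(z_i+e_i)$ has norm at most $X+\varepsilon_t$, and

$$\sum_{i\in S}(w_i-\psi_i)z_i=\sum_i\psi_ie_i+r.$$

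Taking inner products with $z_j$ for $j\in S$ and inverting $G_S$ gives $\|w-\psi\|_1\le2Y+2R\|r\|$. The same identity gives $\sum_iw_ie_i=\sum_i(w_i-\psi_i)(z_i+e_i)-r$. Hence $W\le3Y+3R(X+\varepsilon_t)$, and so $X/64\ge R^{-3}W-Y-\varepsilon_t$. Using this for half of the term $X/32$ in (9) proves (8).

It remains to average the terms of (8).

*The term $W$.* Apply (R3) to $u_i=\langle\xi,e_i\rangle$, with $\xi$ standard Gaussian in the span of the $e_i$. Averaging over $\xi$ gives $\mathbb EW\ge\bar e/R$.

*The term $Z$.* For $i\neq j$, let $\mu_{ij}=\mu(\{i,j\}\subseteq S,\ t\notin V)$. If $\mu_{ij}>0$, then $c_{\{i,j\}}\ge c_i+2\Delta$, so (R2) gives $\mu_{ij}\le R^{-199}p_i$. Also $\sum_{j\ne i}\mu_{ij}\le R^2p_i$. By (4),

$$\sum_{j\ne i}\mu_{ij}|\langle e_i,z_j\rangle|\le p_i\|e_i\|\,(R^{-197}+\nu R^4)^{1/2}.$$

Thus $\mathbb EZ\le2R^{-8}\bar e$.

*The term $X$.* We have $\mathbb EX\ge L\bar q$. Since $\|w\|_1\le R\|f\|$, we also have $1\le R(L+\varepsilon)$. So $\bar q\le R(\mathbb EX+\varepsilon)$, and $\mathbb EX/128\ge R^{-3}\bar q-\varepsilon$.

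Together with (5) and (6), these bounds give

$$
\begin{aligned}
L(\gamma+H)-\rho\ \ge\ &\frac{\mathbb EX}{128}+\frac{\bar p}{16}+(R^{-4}-2R^{-5}-32R^{-9})\,\bar e\\
&+(R^{-3}-8R^{-12})\,\bar q-2R^3\varepsilon-2R\mu(V),
\end{aligned}
$$

which implies (3). Under the final hypothesis of the proposition, $\bar p=\bar e=\bar q=\mathbb EX=0$. The features are then exactly the factors, and almost every head is supported on $S$. Since $G_S$ is invertible, $\phi=w$. ∎

## B Proof of the converse

Let $\gamma=\alpha/\beta-H^*$, so that $0<\rho\le R$. We construct exact models that make (2) negative. Gibbs' inequality gives, for any probability vector $q'$,

$$L(\gamma+H)\le\sum_m\mathbb E|\phi_m|\,\big(\gamma+\log(1/q_m')\big).\tag{10}$$

We will take $q_i'=(1-\delta)p_i$ on the true factors, with $\delta\le1/R$. This raises each price $c_i$ by at most $2\delta$.

**Collapse.** Suppose $\gamma\le-\Delta/2$, and let $\delta=1/R$. Append two opposite features to the true model, each with weight $\delta/2$ in every task and with $q'=\delta/2$. The model is exact and $L=1+\delta$. By (10), the right side of (2) is at most $\delta(3+\gamma+\log2R)<0$.

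**Merging.** Suppose $\gamma>-\Delta/2$ and $c_A\le\|c\|_A-|A|\Delta$ for some $|A|\ge2$. Then $p_A>0$, so $|A|\le R$. All prices exceed $-\Delta/2$, so

$$D:=\Big(\sum_{i\in A}(c_i^+)^2\Big)^{1/2}\ge c_A+|A|\Delta/2>0 .$$

Put $u_i=c_i^+/D$ for $i\in A$. Choose a sign pattern $\omega$ on $A$ such that

$$x=R^{-1}\min_{i\in A}|w_i|\cdot\mathbf 1\{\mathrm{sign}(w_A)=\omega\}$$

has mean $\delta\ge2^{-|A|}p_A/R$. Note that $\delta\le1/R$. The number $N=\|\sum_{i\in A}\omega_iu_iz_i\|$ satisfies $|N-1|\le R\nu$ and $N\le\|u\|_1\le\sqrt{|A|}$.

Append the feature $N^{-1}\sum_{i\in A}\omega_iu_iz_i$ with weight $Nx$ and with $q'=\delta$. Subtract $x\omega_iu_i$ from $w_i$ for $i\in A$. The model is exact, and $\mathbb E|\phi_i|=p_i-\delta u_i$ on $A$. Hence $L=1-\delta(\|u\|_1-N)\le1$ and $\rho(L-1)^2\le\delta|A|$. Moreover,

$$\gamma+\log(1/\delta)\le c_A+|A|+\log R\le D-|A|\Delta/4.$$

Since $\sum_iu_ic_i=D$ and $|N-1|D\le1$, (10) bounds the right side of (2) by

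$$\delta\big[-D+2+N(D-|A|\Delta/4)+|A|\big]\le\delta\big[3+|A|-|A|\Delta/8\big]<0.$$

The two constructions prove Theorem 2.1(b).

**All weights at once.** Suppose $\Gamma(1)\le-2\Delta$. At $\gamma=1$ the merged model beats the true model and has $L\le1$. It therefore also wins for every larger ratio $\alpha/\beta$.

For $\gamma<1$, (R1) still holds with the same $R$. If $\gamma\le-\Delta/2$, use collapse. Otherwise all prices have dropped by the same amount, at most $1+\Delta/2$. So $\Gamma(\gamma)\le\Gamma(1)+1+\Delta/2\le-\Delta$, and merging applies. This proves Theorem 2.3(b). ∎

## C Proofs for random tasks

Write $\ell=\log d$. In both models $p_i=(1+o(1))/d$ uniformly in $i$. For finite $T$ this holds with high probability by Bernstein's inequality. Hence $H^*=\ell+o(1)$, $\mathrm{Reg}/\alpha=L+\lambda H/H^*$ and $\mathrm{Reg}^*/\alpha=1+\lambda$.

### C.1 Models that beat the true model

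If $\lambda>1$, append two opposite features with equal weights summing to $\sqrt\lambda-1$. Then $L=\sqrt\lambda$ and $H=H^*/\sqrt\lambda+O(1)$. So $\mathrm{Reg}/\alpha\to2\sqrt\lambda<1+\lambda$.

Next, suppose each task selects disjoint $s$-subsets of its support, with $s$ fixed and $\Theta(k)$ subsets on average, from a family of at most $d^{h+o(1)}$ sets. On each selected set $A$, shrink the weights toward zero by $\delta/k$, where $\delta$ is a small constant. Put weight $\sqrt s\,\delta/k$ on the feature $s^{-1/2}\sum_{i\in A}\mathrm{sign}(w_i)z_i$.

This model is exact. If $x=\Theta(\delta)$ is the mean total weight of the new features, then

$$L=1-x(\sqrt s-1),\qquad H\le\big(1+(h-1)x/L+o(1)\big)\ell .$$

For small $\delta$, this lowers $\mathrm{Reg}$ by a constant factor whenever $\lambda(h-1)<\sqrt s-1$.

In Section 4.1, select either one pair per task, giving $(s,h)=(2,2)$, or the whole support, giving $(s,h)=(k,\tau)$. In Section 4.2, split the factors into blocks of size $\lfloor d^{1-\zeta}\rfloor$. Each block contains two elements of $S$ with probability bounded below. Selecting one pair in each such block gives $(s,h)=(2,2-\zeta)$. These choices cover all $\lambda<\lambda_c$, and prove the first sentence of (b) in both theorems.

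### C.2 Proof of Theorem 4.1

**Regularity.** Condition (R2) holds with a constant, because nonzero weights have bounded ratios. Under the task law, averaging over signs gives

$$\mathbb E|\langle w,u\rangle|\ge\mathbb E\max_{i\in S}|w_iu_i|=\Omega(\|u\|_1/d).$$

By symmetrization and contraction [18], the expected supremum over $\|u\|_1\le1$ of the difference between this mean and its empirical version is at most $4\,\mathbb E\|T^{-1}\sum_t\xi_tw_t\|_\infty$, with independent random signs $\xi_t$. Bernstein's inequality bounds this by $O(\sqrt{\ell/(dT)}+\ell/T)=o(1/d)$. So with high probability (R3) also holds with a constant. We may take $R=O(\ell)$, and then $\Delta=o(\ell)$.

**The margin.** For finite $T$, Chernoff's bound shows that with high probability every $s$-set lies in $O(Td^{-s}+\ell)$ supports. Each factor lies in $\Theta(T/d)$ supports, far more than any pair. So each factor is the intersection of two supports, as stated in Section 4.1. For all $\tau$ we also get $p_A\le d^{-\min\{s,\tau\}+o(1)}$ when $|A|=s$.

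With $\gamma=(1/\lambda-1)H^*$ we have $c_i=(1/\lambda+o(1))\ell$, and

$$c_A-\|c\|_A\ge\Big(\min\{s,\tau\}-1-\frac{\sqrt s-1}\lambda-o(1)\Big)\ell .$$

The leading coefficient is positive for all $2\le s\le k$ exactly when $\lambda>\lambda_c$. Theorem 2.1(a) now gives (a).

With $\gamma=1$ the coefficient is $\min\{s,\tau\}-\sqrt s$, which is positive for all such $s$ if $\tau>\sqrt k$. If $\tau<\sqrt k$, any observed support $A$ has $p_A=\Omega(1/T)$, so $\Gamma(1)\le-\Omega(\ell)$. Theorem 2.3 gives (c).

**Entanglement.** Let $\lambda<1$. To finish (b), it suffices to show that any sequence of exact models with $\mathrm{Reg}\le\mathrm{Reg}^*$ and $\mathrm{Ent}\to0$ has $\mathrm{Reg}/\mathrm{Reg}^*\to1$. Such models have $L\le2$.

Assign each feature to its nearest signed factor, and let $r_i$ be the sum of $\mathbb E|\phi_m|$ over the features assigned to $i$. Replacing features by these factors changes the predictions by at most $L\cdot\mathrm{Ent}$ in mean norm. Therefore $\sum_i(p_i-r_i)^+\le\sqrt k\,L\cdot\mathrm{Ent}=o(1)$, and $L\ge1-o(1)$.

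Grouping features lowers entropy, so $LH\ge\sum_ir_i\log(\|r\|_1/r_i)$. The right side is nondecreasing in each $r_i$. Replacing $r_i$ by $\min\{r_i,p_i\}$ gives $LH\ge(1-o(1))\ell$. Hence $\mathrm{Reg}/\alpha\ge L+\lambda/L-o(1)\ge1+\lambda-o(1)$. ∎

### C.3 Proof of Theorem 4.2

Let $\lambda<1$ and $\theta=d^{\zeta-1}$, and fix a small $\epsilon>0$. Consider an exact model with $\mathrm{Reg}\le\mathrm{Reg}^*$, so that $L\le2$. Write $q_m=d^{-h_m}$. With $\gamma=\alpha/\beta-H^*$, the normalized prices are

$$\pi_m=\kappa_m/\rho=1+\lambda(h_m-1)\ge1-\lambda.$$

Choose a constant $h_0$ such that $2\sqrt{(h+1)/(1-\zeta)}\le\lambda(h-1)$ for all $h\ge h_0$. All error terms below are uniform over models.

**Pruning the support.** For features with $h_m\le h_0$, now set $B_m=\{j:|a_{mj}|>\ell^{-2}\}$, so that $|B_m|\le\ell^4$. Call such a feature *cheap* for a task if $s=|S\cap B_m|\ge1$ and

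$$h_m\le1+(s-1)(1-\zeta)-\epsilon.\tag{11}$$

Obtain $S'$ from $S$ by deleting $B_m$ for every cheap $m$. The least positive $s$ satisfying (11) is bounded by a constant, and it satisfies $\theta^s\le q_mkd^{-\epsilon}$. Summing $s(\ell^4\theta)^s$ over all $s$ satisfying (11), and then over $m$, gives

$$\mathbb E|S\setminus S'|\le kd^{-\epsilon+o(1)}.$$

**The certificate.** Let $v=\sum_{j\in S'}\mathrm{sign}(w_j)z_j$. The set $S'$ depends only on $S$, so for any fixed $x\in\mathbb R^d$,

$$\mathbb E\exp\Big(\sum_{j\in S'}\mathrm{sign}(w_j)x_j\Big)\le\prod_j\big(1+\theta(\cosh x_j-1)\big).\tag{12}$$

For $h_m\le h_0$, take $x_j=\pm\ell^2a_{mj}\mathbf 1\{j\notin B_m\}$. Then (12) is at most $e^{\theta\ell^4}\le2$. So the coordinates outside $B_m$ contribute more than $\epsilon$ to $|\langle v,g_m\rangle|$ with probability at most $4e^{-\epsilon\ell^2}$. There are at most $d^{h_0}$ such features.

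For $h_m>h_0$, put $\Lambda=\log(1/\theta)$ and use the standard bound $1+\theta(\cosh x-1)\le e^{x^2/\Lambda}$. It follows from $\cosh x\le e^{|x|}$ when $|x|\ge\Lambda$, and from the monotonicity of $(\cosh x-1)/x^2$ in $|x|$ otherwise. Thus $\Pr(|\langle v,g_m\rangle|>u)\le2e^{-\Lambda u^2/4}$. By the choice of $h_0$, the probability that $|\langle v,g_m\rangle|>\pi_m-1$ is at most $2q_m/d$.

The union of all these exceptional events has probability $o(1)$. Reset $v=0$ on that union. Since $\mathbb E\|w\|_1^2=O(1)$, we still have $\mathbb E\langle v,f\rangle=1-o(1)$.

**The slack.** Let $\sigma_m=\pi_m-|\langle v,g_m\rangle|$ and $\delta_m=\min_{i,\pm}\|g_m\mp z_i\|\le\sqrt2$. If $v=0$, or $h_m>h_0$, or $S'\cap B_m$ is empty, then $\sigma_m\ge1-\lambda-\epsilon$.

Otherwise $m$ is not cheap, so (11) fails. Then $1\le s\le s_0:=1+h_0/(1-\zeta)$ and $\pi_m\ge1+\lambda(1-\zeta)(s-1)-\epsilon$. The contribution of $B_m$ to $|\langle v,g_m\rangle|$ is at most $1-\delta_m^2/2$ if $s=1$, and at most $\min\{\sqrt s,\ 1+\sqrt s\,\delta_m\}$ in general. Using $\sqrt s-1\le(\sqrt2-1)(s-1)$ for $s\ge2$, we obtain in all cases

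$$\sigma_m\ge-\sqrt{s_0}\,\delta_m-2\epsilon,\qquad\text{and}\qquad\sigma_m\ge\eta_0\delta_m^2-2\epsilon\ \text{ if }\lambda>\lambda_c,\tag{13}$$

where $\eta_0>0$ depends only on $\lambda$ and $\zeta$.

Exactness gives $\sum_m\pi_m|\phi_m|\ge\langle v,f\rangle+\sum_m\sigma_m|\phi_m|$. Dividing (2) by $\rho$,

$$0\ \ge\ \frac L\alpha(\mathrm{Reg}-\mathrm{Reg}^*)\ \ge\ (L-1)^2+\mathbb E\sum_m\sigma_m|\phi_m|-o(1).$$

Let $d\to\infty$ and then $\epsilon\to0$. If $\lambda>\lambda_c$, the second bound in (13) forces $L\to1$, $\sum_mq_m\delta_m^2\to0$ and $\mathrm{Reg}/\mathrm{Reg}^*\to1$. Hence $\mathrm{Ent}\to0$ and $H/\ell\to1$.

For any $\lambda<1$, the first bound in (13) shows that $\mathrm{Ent}\to0$ forces $L\to1$ and $\mathrm{Reg}/\mathrm{Reg}^*\to1$. So models with $\mathrm{Reg}\le(1-\eta)\mathrm{Reg}^*$ have entanglement bounded away from zero. Together with Appendix C.1, this completes the proof. ∎
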